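# The Optimal Constant in the Non-Asymptotic Wilks Theorem for a Discrete Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Kolmogorov distance between the $\chi^2_r$ distribution and the log-likelihood ratio of $n$ independent and identically distributed (i.i.d.) samples from a positive probability mass function (*pmf*) on $r+1$ letters. The bound of Molavipour, Bassi and Skoglund contains the term $400\,r^{1/4}\beta/\sqrt n$, where $\beta$ is the third absolute moment of the standardized score, along with other penalties. We prove that the whole distance is at most $\sqrt{2/\pi}\,\beta/\sqrt n$ for every sample size and every such *pmf*. A fair coin shows that the constant is the best possible. We also show that the best constant valid for all sample sizes and all positive *pmfs* on $r+1$ letters is asymptotic to $\kappa/\sqrt r$ as $r\to\infty$, where $\kappa\approx0.056$ has an explicit expression in terms of the Poisson distribution.

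## 1. Introduction

The log-likelihood ratio (LLR) is a standard statistic for testing the fit of a discrete distribution. Its threshold is normally taken from a $\chi^2$ table, on the strength of Wilks' theorem [1]. To know the level of the test at a given sample size, one needs an error bound with an explicit constant. In this work, we ask how small that constant can be.

Let $N_1,\dots,N_{r+1}$ be the letter counts of $n$ i.i.d. samples from a *pmf* $\boldsymbol\theta=(\theta_1,\dots,\theta_{r+1})$ with positive entries. The LLR is
$$\Lambda_n\triangleq 2\sum_{j=1}^{r+1}N_j\log\frac{N_j}{n\theta_j}.$$
Let $F(r,\cdot)$ be the cumulative distribution function (*cdf*) of $\chi^2_r$, and define
$$D_n(\boldsymbol\theta)\triangleq\sup_a\big|\Pr\{\Lambda_n<a\}-F(r,a)\big|,\qquad \beta(\boldsymbol\theta)\triangleq\sum_{j=1}^{r+1}\frac{(1-\theta_j)^{3/2}}{\theta_j^{1/2}}.$$
Our object of study is the smallest constant $K_r$ such that
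$$D_n(\boldsymbol\theta)\le K_r\,\frac{\beta(\boldsymbol\theta)}{\sqrt n}\qquad\text{for all }n\ge1\text{ and all such }\boldsymbol\theta.\tag{1}$$

The question comes from Molavipour, Bassi and Skoglund [2]. They replace $\Lambda_n$ by a quadratic form and then apply Bentkus' inequality [3], which costs $400\,r^{1/4}\beta(\boldsymbol\theta)/\sqrt n$. The first step adds two exponential terms and a shift of the threshold $a$. Raič [4] lowers the factor $400\,r^{1/4}$ to $42\,r^{1/4}+16$, but this leaves the first step unchanged.

Stein's method gives explicit bounds for smooth test functions [5, 6, 7]. The Kolmogorov bounds derived from them decay more slowly than $n^{-1/2}$; in [6] the rate is $n^{-1/10}$ for $r=1$ and $n^{-1/6}$ otherwise. For a fixed *pmf* with $r\ge2$, lattice point methods give rates faster than $n^{-1/2}$, with unspecified constants that depend on the *pmf* [8, 9]. Such rates do not determine $K_r$, since $\boldsymbol\theta$ may vary with $n$ in (1).

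For two letters, the closest result is the inequality of Alfers and Dinges [10] and Zubkov and Serov [11]; see also [12, 13]. It bounds the error at each end of the acceptance interval by one binomial probability, and thus loses a factor of two for a fair coin. Optimal constants are known for the normal approximation of binomial and symmetric hypergeometric counts [14, 15, 16]. Dinev and Mattner [17] showed that $\sqrt{2/\pi}$ is the asymptotic Berry–Esseen constant for interval probabilities of real i.i.d. sums. These last four works concern linear statistics. To our knowledge, no optimal constant was known for the LLR, even for $r=1$.

We prove that $\max_rK_r=K_1=\sqrt{2/\pi}$, and we find the limit of $\sqrt r\,K_r$. The main tool is an exact formula for the largest error, over all intervals, of the normal approximation to the signed root of the binary LLR. Larger alphabets are reached through the chain rule for relative entropy, a reduction used for concentration bounds in [18, 19].

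Section 2 introduces the notation and the binary model, and Section 3 states the results. The two theorems are proved in Sections 4 and 5, and Section 6 compares them with [2]. The lemmas are proved in the appendices.

## 2. Preliminaries

### 2.1. Notation

Logarithms are natural, and $0\log0=0$. The letter $C$ denotes an absolute constant that may change between occurrences. The standard normal density and *cdf* are $\varphi$ and $\Phi$, and $\Phi_0\triangleq\Phi-\frac12$. For $y\ge0$,
$$y\,e^{-y^2/6}\le\sqrt{2\pi}\,\Phi_0(y)\le \frac{y}{\sqrt{1+y^2/3}}.\tag{2}$$
The first bound is Jensen's inequality, and the second follows by comparing derivatives.

The function
$$\Psi(y)\triangleq e^{y^2/2}\Phi(-y)=\int_0^\infty e^{-yt}\varphi(t)\,dt$$
is decreasing and convex, with $\Psi(0)=\frac12$. A table of $\Phi$ gives
$$\Psi(0.3)<0.4,\qquad\Psi(0.5)<0.35,\qquad\Psi(1.18)>0.23,\qquad\Psi(1.65)>0.19.\tag{3}$$

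### 2.2. Model Definition

All *pmfs* have positive entries, and unobserved letters are allowed. Jensen's inequality and Chebyshev's sum inequality give
$$\beta(\boldsymbol\theta)=\sum_j\theta_j\Big(\frac1{\theta_j}-1\Big)^{3/2}\ge r^{3/2},\qquad \beta(\boldsymbol\theta)\ge\Big(\frac r{r+1}\Big)^{3/2}\sum_j\theta_j^{-1/2}.\tag{4}$$

Let $Y$ be the LLR of the counts $(N_1,n-N_1)$ for the *pmf* $(\theta_1,1-\theta_1)$. The chain rule reads
$$\Lambda_n=Y+\Lambda'.\tag{5}$$
Given $N_1$, the term $\Lambda'$ is the LLR of $n-N_1$ samples from $\boldsymbol\theta'\triangleq(\theta_2,\dots,\theta_{r+1})/(1-\theta_1)$. The LLR of an empty sample is zero.

### 2.3. The Binary Model

Let $X\sim\mathrm{Bin}(n,p)$, and put
$$q=1-p,\qquad\delta=q-p,\qquad\lambda=np,\qquad v(x)=\frac{x(n-x)}n,\qquad V=v(\lambda).$$
Note that $v(\lambda+c)=V+\delta c-c^2/n$. For $x\in[0,n]$, define
$$H(x)\triangleq x\log\frac x{np}+(n-x)\log\frac{n-x}{nq},\qquad G(x)\triangleq\operatorname{sgn}(x-\lambda)\sqrt{2H(x)}.$$
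Then $G$ is increasing and $\Lambda_n=G(X)^2$. Write $G_k=G(k)$, with $G_{-1}=-\infty$ and $G_{n+1}=\infty$. We call
$$f_k\triangleq\Pr\{X=k\}\qquad\text{and}\qquad c_k\triangleq\Phi(G_{k+1})-\Phi(G_k)$$
the *atoms* and the *gaps*, respectively.

We have $f_k=a_ke^{-H(k)}$, where $a_k=\binom nk(k/n)^k(1-k/n)^{n-k}$ does not depend on $p$. By Robbins' bounds [20], the remainder in Stirling's formula for $\log i!$ lies between $1/(13i)$ and $1/(12i)$. Since $n\ge4v(k)$, it follows for $0<k<n$ that
$$a_k=\frac{\rho_k}{\sqrt{2\pi v(k)}},\qquad \frac1{18v(k)}\le\log\frac1{\rho_k}\le\frac1{12v(k)}-\frac1{13n}.\tag{6}$$

Next, we express $G$ through the variance function, in the spirit of [13]. Let
$$\eta=\log\frac pq,\qquad\eta_x=\log\frac x{n-x},\qquad w(\zeta)=\frac{ne^\zeta}{(1+e^\zeta)^2}.$$
The function $w$ is log-concave, $|w'|\le w$, and $w(\eta_x)=v(x)$. We have $H'=\eta_x-\eta$, $H''=1/v$, $\partial_\eta H=\lambda-x$ and $\partial_\eta^2H=w(\eta)$.

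Put $R(x)=(x-\lambda)/G(x)$, extended by continuity, and $R_k=R(k)$. Then $\partial_\eta G=-R$. If $\tau$ has density $2(1-t)$ on $[0,1]$, Taylor's formula in $x$ and in $\eta$ gives
$$R(x)^{-2}=\mathbb E\Big[\frac1{v(\lambda+\tau(x-\lambda))}\Big],\qquad G'(x)^{-2}=\mathbb E\big[w(\eta_x+\tau(\eta-\eta_x))\big].\tag{7}$$

Finally, for a given $0\le k<n$, let $d=G_{k+1}-G_k$ and $s=H(k+1)-H(k)$. A linear change of variable yields
$$c_k=\varphi(G_k)J(s,d)=\varphi(G_{k+1})J(-s,d),\qquad J(s,d)\triangleq d\int_0^1e^{-st+d^2t(1-t)/2}\,dt.\tag{8}$$
The function $J$ decreases in $s$ and increases in $d$. Moreover, $\partial_\eta s=-1$ and $\partial_\eta d=R_k-R_{k+1}$.

**Lemma 1.** *The following bounds hold.*

*(a)* $\frac12\big(V+\min\{V,v(x)\}\big)\le R(x)^2\le v\big(\frac{2\lambda+x}3\big)$ *for* $0\le x\le n$.

*(b)* $G'(x)\le v(x)^{-1/3}V^{-1/6}$ *for* $0<x<n$.

*(c) If $p\le\frac12$ and $2k+1\le n$, then $R_k\le R_{k+1}$. If $p\ge\frac12$ and $2k+1\ge n$, then $R_k\ge R_{k+1}$.*

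*Proof.* See Appendix A. ∎

## 3. Main Results

We begin with the bound that holds for all alphabets.

**Theorem 1.** *For all $n,r\ge1$ and every positive pmf $\boldsymbol\theta$ on $r+1$ letters,*
$$\sup_a\big|\Pr\{\Lambda_n<a\}-F(r,a)\big|\le\sqrt{\frac2\pi}\;\frac{\beta(\boldsymbol\theta)}{\sqrt n}.\tag{9}$$
*The constant cannot be reduced: $K_1=\max_rK_r=\sqrt{2/\pi}$.*

*Proof.* See Section 4. ∎

The theorem rests on an exact description of the binary case.

**Proposition 1.** *For all $n\ge1$ and $0<p<1$, the sequence $c_{-1},f_0,c_0,f_1,\dots,f_n,c_n$ is unimodal. If $Z$ is standard normal and $I$ ranges over all intervals, then*
$$\sup_I\big|\Pr\{G(X)\in I\}-\Pr\{Z\in I\}\big|=\max\Big\{\max_kf_k,\ \max_kc_k\Big\}\le\frac{1+\delta^2}{\sqrt{2\pi V}}.\tag{10}$$

*Proof.* See Section 4.1. ∎

For large alphabets, the best constant is governed by rare letters. For $N\sim\mathrm{Poisson}(\lambda)$, define
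$$\mu(\lambda)\triangleq2\,\mathbb E\Big[N\log\frac N\lambda\Big],\qquad\kappa\triangleq\frac1{2\sqrt\pi}\,\sup_{\lambda>0}\sqrt\lambda\,|\mu(\lambda)-1|.$$

**Theorem 2.** *We have $0<\kappa<\infty$ and $\displaystyle\lim_{r\to\infty}\sqrt r\,K_r=\kappa$.*

*Proof.* See Section 5. ∎

Numerically, the supremum is reached near $\lambda=1.8$, and $\kappa\approx0.056$. The proofs do not use these values. The lower bound in Theorem 2 comes from the following example.

**Proposition 2.** *Fix $\lambda,\alpha>0$. Give $\ell=\lfloor\alpha\sqrt r\rfloor$ letters the probability $\lambda/n$ each, and divide the remaining mass equally among the other letters. Then*
$$\lim_{r\to\infty}\lim_{n\to\infty}\frac{\beta(\boldsymbol\theta)}{\sqrt{nr}}=\frac\alpha{\sqrt\lambda},\qquad\lim_{r\to\infty}\lim_{n\to\infty}D_n(\boldsymbol\theta)=2\Phi_0\Big(\frac{\alpha|\mu(\lambda)-1|}{\sqrt8}\Big).$$

*Proof.* Fix $r$ large enough that $r>\ell$, and let $n\to\infty$. Then $\beta(\boldsymbol\theta)/\sqrt n\to\ell/\sqrt\lambda$, which gives the first limit.

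The rare counts converge in law to independent Poisson variables. Given these counts, the LLR within the other letters converges to $\chi^2_{r-\ell}$. By the chain rule, $\Lambda_n$ converges in law to the independent sum
$$W_1+\dots+W_\ell+\chi^2_{r-\ell},$$
where each $W_i$ is distributed as $2[N\log(N/\lambda)-N+\lambda]$ and has mean $\mu(\lambda)$.

Now subtract $r$, divide by $\sqrt{2r}$, and let $r\to\infty$. By the law of large numbers and the central limit theorem, the sum converges to $\mathcal N(\alpha(\mu(\lambda)-1)/\sqrt2,\,1)$, whereas $\chi^2_r$ converges to $\mathcal N(0,1)$. All the limit *cdfs* are continuous, so each convergence is uniform. The stated value is the Kolmogorov distance between the two normal laws. ∎

**Corollary 1** (High dimensional analysis). *Along any sequence of sample sizes and positive pmfs with $\beta(\boldsymbol\theta)/\sqrt{nr}\to0$, we have $D_n(\boldsymbol\theta)\to0$. For no $\epsilon>0$ is the condition $\beta(\boldsymbol\theta)/\sqrt{nr}\le\epsilon$ sufficient, however fast $n$ is required to grow with $r$.*

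*Proof.* Theorems 1 and 2 give $K_r\le C/\sqrt r$. For the second claim, use Proposition 2 with $\mu(\lambda)\ne1$ and $\alpha<\epsilon\sqrt\lambda$. ∎

## 4. Proof of Theorem 1

We first prove Proposition 1, then extend the bound by induction on $r$, and finally show that the constant is optimal.

### 4.1. Two Letters

Two lemmas compare each atom with the gap to its right.

**Lemma 2.** *If $0\le k<n$ and $p\ge\frac{k+1}{n+1}$, then $c_k\ge f_k$.*

*Proof.* See Appendix B. ∎

**Lemma 3.** *If $0<k<n$ and $p\le\frac{3k+1}{3n+2}$, then $c_k\le f_k$. Also, $c_n\le f_n$ for every $p$.*

*Proof.* See Appendix C. ∎

Write $b_{2k}=f_k$ and $b_{2k+1}=c_k$. Define $0=t_0<t_1<\dots<t_{2n}=1$ by
$$t_{2k+1}=\frac{k+1}{n+1}\quad(0\le k<n),\qquad t_{2k}=\frac{3k+1}{3n+2}\quad(0<k<n).$$
For $0\le i\le2n$, we claim that
$$p\ge t_i\ \Rightarrow\ b_i\ge b_{i-1},\qquad\qquad p\le t_i\ \Rightarrow\ b_i\ge b_{i+1}.\tag{11}$$
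Lemma 2 is the first implication for odd $i$. Lemma 3 is the second for even $i$, the case $i=0$ being vacuous. The remaining cases follow by exchanging the two letters, which sends $p$ to $1-p$ and $b_i$ to $b_{2n-i}$, while $t_{2n-i}=1-t_i$.

Choose $j$ with $t_j\le p\le t_{j+1}$. By (11), the sequence is nondecreasing up to $b_j$ and nonincreasing from $b_{j+1}$ on. Hence it is unimodal, with maximum $b^*=\max\{b_j,b_{j+1}\}$.

For any block $B$ of consecutive indices,
$$\Big|\sum_{i\in B}(-1)^ib_i\Big|\le\int_0^{b^*}\Big|\sum_{i\in B:\ b_i>y}(-1)^i\Big|\,dy\le b^*,\tag{12}$$
because unimodality makes each inner index set a block.

An interval $I$ meets at most two of the sets $(G_k,G_{k+1})$ partially. Including these sets entirely, or omitting them entirely, bounds $\Pr\{G(X)\in I\}-\Pr\{Z\in I\}$ on both sides by sums of the form (12). The supremum in (10) is therefore at most $b^*$. It equals $b^*$, since $I$ may be $\{G_k\}$ or $(G_k,G_{k+1})$. The next lemma completes the proof of Proposition 1.

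**Lemma 4.** *Every atom is at most $(1+\delta^2)/\sqrt{2\pi V}$. The same holds for $c_k$ if $0\le k<n$ and $t_{2k}\le p\le t_{2k+2}$.*

*Proof.* See Appendix D. ∎

Since $\beta(p,q)=(1+\delta^2)/(2\sqrt{pq})$, the choice $I=(-\sqrt a,\sqrt a)$ gives (9) for $r=1$.

### 4.2. Upper Bound for Any Alphabet

Put $K=\sqrt{2/\pi}$. Let $r\ge2$, and assume (9) for $r-1$. Let $p=\theta_1\le\frac13$ be the smallest probability and $q=1-p$. Write
$$\beta=\beta(\boldsymbol\theta),\qquad\beta_1=\beta(p,q),\qquad\beta'=\beta(\boldsymbol\theta'),\qquad M=n-N_1.$$
In (5), we replace $\Lambda'$ by an independent $\chi^2_{r-1}$ variable, conditionally on $N_1$, and then replace $Y$ by $\chi^2_1$. This gives
$$D_n(\boldsymbol\theta)\le\frac{K\beta_1}{\sqrt n}+\mathbb E\min\Big\{1,\frac{K\beta'}{\sqrt M}\Big\}.\tag{13}$$
The randomness of $M$ has a cost. We show that $\beta$ exceeds $\beta_1+\beta'/\sqrt q$ by enough to cover it.

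For $j\ge2$, put $\theta_j'=\theta_j/q$. It lies in $[p/q,\,1-p/q]$, so that
$$\theta_j'(1-\theta_j')\ge p\,(1-p^2/q^2)\ge\tfrac34p.$$
Since $1-\theta_j=1-\theta_j'+p\theta_j'$, the convexity of $x^{3/2}$ gives
$$\sum_{j\ge2}\frac{(1-\theta_j)^{3/2}}{\theta_j^{1/2}}\ge\frac1{\sqrt q}\Big(\beta'+\frac{3p}2\sum_{j\ge2}\sqrt{\theta_j'(1-\theta_j')}\Big)\ge\frac1{\sqrt q}\Big(\beta'+\frac{3\sqrt3}2\,p^{3/2}\Big).$$
Now $\beta_1=q^{3/2}/\sqrt p+p^{3/2}/\sqrt q$ and $\frac{3\sqrt3}2-1>\frac\pi2=K^{-2}$. Therefore
$$\beta\ge\beta_1+\frac{\beta'+K^{-2}p^{3/2}}{\sqrt q}.\tag{14}$$

We may assume that $K\beta<\sqrt n$, since otherwise (9) is trivial. Then $A\triangleq K\beta'/\sqrt{nq}<1$. For all $x\ge0$,
$$\min\{1,A/\sqrt x\}\le\tfrac12A(3-x)+(x-1)^2.\tag{15}$$
For $x\ge A^2$, this follows from
$$\frac1{\sqrt x}-\frac{3-x}2=\frac{(1-\sqrt x)^2(2+\sqrt x)}{2\sqrt x}\le\frac{(x-1)^2}{\sqrt x}.$$
It extends to $x<A^2$ because the right side of (15) decreases on $[0,1]$. Taking $x=M/(nq)$, we see that the expectation in (13) is at most $A+p/(nq)$.

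By (14) and $\beta'\ge1$, we have $\beta\sqrt{pq}\ge1-2pq+\sqrt p\ge1$. Hence $1/\sqrt n<1/(K\beta)\le\sqrt{pq}/K$, and
$$D_n(\boldsymbol\theta)\le\frac{K\beta_1}{\sqrt n}+A+\frac p{nq}\le\frac K{\sqrt n}\Big(\beta_1+\frac{\beta'+K^{-2}p^{3/2}}{\sqrt q}\Big)\le\frac{K\beta}{\sqrt n}.$$
This completes the induction.

### 4.3. Lower Bound

For a fair coin, $\beta=1$. If $n$ is even, letting $a\downarrow0$ gives
$$D_n\ge\Pr\{\Lambda_n=0\}=\binom n{n/2}2^{-n}\sim\sqrt{\frac2{\pi n}}.$$
Thus $K_1\ge\sqrt{2/\pi}$, which concludes the proof of Theorem 1. ∎

## 5. Proof of Theorem 2

### 5.1. Preliminaries

We now exploit the smoothing provided by the other degrees of freedom. Let $Y$ be the binary LLR of $m\ge0$ samples with parameter $p$, and let $V=mpq$. For an independent $\chi^2_\nu$ variable, with $\chi_0^2=0$, define
$$e(m,p)\triangleq|\mathbb EY-1|,\qquad\varepsilon_\nu(m,p)\triangleq\sup_a\big|\Pr\{Y+\chi^2_\nu<a\}-F(\nu+1,a)\big|.$$

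**Lemma 5.** *For all integers $m,\nu\ge0$ and all $0<p<1$,*
$$e(m,p)\le\frac C{1+V},\qquad\varepsilon_\nu(m,p)\le\frac{e(m,p)}{\sqrt{4\pi(\nu+1)}}+\frac C{(\nu+1)\sqrt{1+V}}.$$
*Moreover, $e(m,p)\to|\mu(\lambda)-1|$ if $m\to\infty$ and $mp\to\lambda\in(0,\infty)$.*

*Proof.* See Appendix E. ∎

In particular, $|\mu(\lambda)-1|\le C/(1+\lambda)$, so $\kappa$ is finite. It is positive because $\mu(\lambda)\to0$ as $\lambda\to0$.

### 5.2. Lower Bound on $K_r$

By Proposition 2,
$$\liminf_{r\to\infty}\sqrt r\,K_r\ge\frac{2\sqrt\lambda}\alpha\,\Phi_0\Big(\frac{\alpha|\mu(\lambda)-1|}{\sqrt8}\Big).$$
As $\alpha\to0$, the right side tends to $\sqrt\lambda\,|\mu(\lambda)-1|/(2\sqrt\pi)$. The supremum of this over $\lambda$ is $\kappa$.

### 5.3. Upper Bound on $K_r$

Order the letters so that $\theta_1\le\dots\le\theta_{r+1}$, and put $\lambda_j=n\theta_j$ and $S=\sum_j\lambda_j^{-1/2}$. By (4), it suffices to prove
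$$D_n(\boldsymbol\theta)\le(\kappa+o(1))\,S/\sqrt r\tag{16}$$
as $r\to\infty$, uniformly in $n$ and $\boldsymbol\theta$. We may assume that $S\le\sqrt r/\kappa$. Since $S\sqrt n\ge r^{3/2}$, this implies $n\ge\kappa^2r^2$.

For $j\le r$, let
$$T_j=\sum_{i\ge j}\theta_i,\qquad p_j=\frac{\theta_j}{T_j}\le\frac12,\qquad M_j=\sum_{i\ge j}N_i\sim\mathrm{Bin}(n,T_j).$$
Iterating (5) gives $\Lambda_n=Y_1+\dots+Y_r$. Given the earlier counts, $Y_j$ is a binary LLR with parameters $(M_j,p_j)$. Replacing $Y_r,\dots,Y_1$ in turn by independent $\chi^2_1$ variables, we obtain
$$D_n(\boldsymbol\theta)\le\sum_{j=1}^r\mathbb E\,\varepsilon_{r-j}(M_j,p_j).$$

The bound $\mathbb E(M_j+1)^{-1}\le1/(nT_j)$ implies $\mathbb E[1+M_jp_j(1-p_j)]^{-1}\le2/\lambda_j$. With $e_j=\mathbb E\,e(M_j,p_j)$, Lemma 5 then yields $e_j\le C\min\{1,1/\lambda_j\}$ and
$$D_n(\boldsymbol\theta)\le\sum_{j=1}^r\frac{e_j}{\sqrt{4\pi(r-j+1)}}+C\sum_{j=1}^r\frac{\lambda_j^{-1/2}}{r-j+1}.\tag{17}$$

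The sequence $\lambda_j^{-1/2}$ is nonincreasing, while the weights increase. By Chebyshev's sum inequality, the second term of (17) is at most $CS(1+\log r)/r$. Fix $L>1$. If $\lambda_j\notin[1/L,L]$, then $e_j\le C(L\lambda_j)^{-1/2}$. By the same inequality, these indices contribute at most $CS/\sqrt{Lr}$ to the first term.

If $\lambda_j\in[1/L,L]$, then $j\le S\sqrt L\le\sqrt{Lr}/\kappa$. Hence, uniformly over these indices, $r-j+1\sim r$ and $1-T_j\le jL/n\to0$. It follows that $M_j/n\to1$ and $M_jp_j-\lambda_j\to0$ in probability. The function $e$ is bounded and $\mu$ is continuous. Applying Lemma 5 along subsequences on which $\lambda_j$ converges, we obtain, uniformly,
$$e_j=|\mu(\lambda_j)-1|+o(1)\le\big(2\sqrt\pi\,\kappa+o(1)\big)\lambda_j^{-1/2}.$$

Altogether, (17) is at most $(\kappa+CL^{-1/2}+o(1))\,S/\sqrt r$. Since $L$ is arbitrary, (16) follows. ∎

## 6. Discussion and Final Remarks

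### 6.1. The Explicit Bound

The simulation in [2] uses $\boldsymbol\theta=(0.4,0.6)$. There the Bentkus term alone is about $425/\sqrt n$, which exceeds one for $n\le1.8\times10^5$. Theorem 1 bounds the entire error by $0.847/\sqrt n$ for every $n$. Along multiples of five, $\sqrt n\,\Pr\{\Lambda_n=0\}$ tends to $0.814\ldots$, so even for this particular *pmf* the coefficient can be lowered by less than four percent.

### 6.2. High Dimension

Proposition 1 of [2] states that $r^6/n\to0$ suffices for the $\chi^2$ approximation, and its proof treats the smallest probability as a constant. Corollary 1 shows that some condition on the *pmf* is needed, whatever the growth of $n$. It also gives the weakest sufficient condition of the form "$\beta(\boldsymbol\theta)/\sqrt{nr}$ is small." For the uniform *pmf*, $\beta=r^{3/2}$ and the condition reads $r^2/n\to0$. We do not claim that it is necessary for this or any other particular sequence of *pmfs*.

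### 6.3. Conclusion

The factor $400\,r^{1/4}$ in [2] can be replaced by $\sqrt{2/\pi}$, with all other penalties removed, and by no smaller absolute constant. If the factor may depend on the alphabet, its optimal value is $(\kappa+o(1))/\sqrt r$. We have not determined the individual values $K_2,K_3,\dots$. A natural next question is whether $K_r\le\sqrt{2/(\pi r)}$ for every $r$.

## Appendix A. Proof of Lemma 1

Note that $\mathbb E\tau=\frac13$. The upper bound in (a) follows from (7) and the convexity of $1/v$.

For the lower bound, let $\epsilon=\max\{0,1-v(x)/V\}$. By concavity, $v(\lambda+\tau(x-\lambda))\ge V(1-\epsilon\tau)$. Also,
$$\Big(1-\frac\epsilon2\Big)\,\mathbb E\frac1{1-\epsilon\tau}-1=\epsilon\int_0^1(2t-1)\frac{1-t}{1-\epsilon t}\,dt\le0,$$
because the last fraction is nonincreasing. Thus $R(x)^2\ge V(1-\epsilon/2)$.

For (b), Jensen's inequality and the log-concavity of $w$ give $G'(x)^{-2}\ge v(x)^{2/3}V^{1/3}$.

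For (c), note that when $x<x'$, the difference $v(x')-v(x)$ has the sign of $n-x-x'$. The two arguments of $v$ that define $R_k$ and $R_{k+1}$ in (7) add up to $2\lambda(1-\tau)+(2k+1)\tau$. ∎

## Appendix B. Proof of Lemma 2

### B.1. The Endpoint

Let $p=\frac{k+1}{n+1}$, so that $\lambda=k+q$ and $f_k=f_{k+1}$. Then $f_k=pf_k+qf_{k+1}$ is the probability that $\mathrm{Bin}(n+1,p)$ equals its mean. By (6),
$$f_k\le\big[2\pi\big((n+1)pq+\tfrac19\big)\big]^{-1/2}\le\big[2\pi\big(V+\tfrac19\big)\big]^{-1/2}.$$

Put $v_1=v(k+\frac23q)$ and $v_2=v(k+1-\frac23p)$. Lemma 1(a) gives $|G_k|\ge q/\sqrt{v_1}$ and $G_{k+1}\ge p/\sqrt{v_2}$. We have $v_1\ge\frac23q^2$ and $v_2\ge\frac23p^2$, and $e^{y^2/3}\le1+\frac49y^2$ for $y^2\le\frac32$. Hence (2) and Jensen's inequality give
$$\sqrt{2\pi}\,c_k\ge\frac q{\sqrt{v_1+\frac49q^2}}+\frac p{\sqrt{v_2+\frac49p^2}}\ge\Big(qv_1+pv_2+\tfrac49(p^3+q^3)\Big)^{-1/2}.$$
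Finally, $qv_1+pv_2\le V-\delta^2/3$ and $\frac49(p^3+q^3)=\frac19+\delta^2/3$. Thus $c_k\ge f_k$.

### B.2. Larger Values of $p$

A star marks values at the endpoint. Let $\eta=\eta_*+h$ with $h>0$, so that $s=s_*-h$. Since $f_k/\varphi(G_k)$ does not depend on $p$, by (8) it suffices to show that $J(s,d)\ge J(s_*,d_*)$.

This is clear if $d\ge d_*$, which by Lemma 1(c) covers the case $2k+1\ge n$. Assume therefore that $n\ge2k+2$ and $z\triangleq d^2/d_*^2<1$. We have
$$e^{s_*}=\frac{a_{k+1}}{a_k}=\frac{(1+1/k)^k}{(1+1/(n-k-1))^{n-k-1}}\le1,$$
where the numerator is $1$ if $k=0$. For $s\le0$, the mean of $t$ under the normalized integrand of $J$ is at least $\frac12$, so $-\partial_s\log J\ge\frac12$. Together with $t(1-t)\le\frac14$, this gives
$$2\log\frac{J(s,d)}{J(s_*,d_*)}\ge\log(ze^h)-\frac{d_*^2}4(1-z).\tag{18}$$

For $k<x<k+1$, the point $\zeta=\eta_x+\tau(\eta_*-\eta_x)$ is nonpositive, so $\tau w'(\zeta)/w(\zeta)\in[0,1]$. The log-concavity of $w$ and the convexity of the exponential then yield
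$$w(\zeta+\tau h)\le w(\zeta)\,e^{h\tau w'(\zeta)/w(\zeta)}\le w(\zeta)+(e^h-1)\,\tau w'(\zeta).$$
By (7), this means that
$$G'(x)\ge G_*'(x)\big[1+(e^h-1)\gamma(x)\big]^{-1/2},\qquad\gamma(x)\triangleq-2\,\partial_\eta\log G'(x)\big|_{\eta_*}\ge0.$$
We integrate over $(k,k+1)$ and apply Jensen's inequality for the probability measure $G_*'(x)\,dx/d_*$. The result is
$$\frac1z\le1+(e^h-1)\bar\gamma,\qquad\bar\gamma\triangleq\frac{2(R_{k+1}-R_k)}d\Big|_{\eta_*}.$$
In particular, $\bar\gamma>0$. By the weighted arithmetic–geometric mean inequality,
$$ze^h\ge z+(1-z)/\bar\gamma\ge\bar\gamma^{-(1-z)}.$$
In view of (18), it remains to prove that $\bar\gamma\le e^{-d_*^2/4}$.

All quantities are now taken at the endpoint. There $d_*=q/R_k+p/R_{k+1}$, with $q\ge p$ and $R_k\le R_{k+1}$. Hence $2/(R_k+R_{k+1})\le d_*\le1/R_k$, and Lemma 1(a) gives
$$\bar\gamma\le R_{k+1}^2-R_k^2\le\frac{p\delta}3+\frac{V-v(k)}2,\qquad d_*^2\le\frac2{V+v(k)}.$$

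If $k\ge1$, then $\frac12\le v(k)\le V\le v(k)+q$. Thus $\bar\gamma\le\frac12$ and $d_*^2\le2$, which suffices.

If $k=0$, then $V=q^2$ and $q\ge\frac23$. Also $p\delta\le q^2/4$, because $p+\delta=q$. With $y=q^{-2}\in[1,\frac94]$, we get $\bar\gamma\le7/(12y)$ and $d_*^2\le2y$. This suffices, since $ye^{-y/2}>0.6>\frac7{12}$ on that interval. ∎

## Appendix C. Proof of Lemma 3

First, $c_n=\Psi(G_n)f_n\le f_n/2$. For $0<k<n$, put $m=n-k$.

### C.1. The Case $m\ge2$

Write $v_k=v(k)$, so that $1/v_k=1/k+1/m\le\frac32$ and $1/\rho_k\le e^{1/8}$. By (6) and Lemma 1(b),
$$\frac{c_k}{f_k}\le Q(\eta)\triangleq\frac1{\rho_k}\Big(\frac{v_k}V\Big)^{1/6}\int_0^1e^{\psi(t)}\,dt,$$
where
$$\psi(t)\triangleq H(k)-H(k+t)+\frac13\log\frac{v_k}{v(k+t)}.$$
The function $Q$ is convex, because $\psi(t)$ is affine in $\eta$ and $-\log V$ is convex in $\eta$.

Let $u=\eta_k-\eta$. If $u\ge3$, then (7) and $|w'|\le w$ give
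$$G_k^2=u^2G'(k)^{-2}\ge v_ku^2\,\mathbb Ee^{-\tau u}=2v_k(u-1+e^{-u})\ge4v_k.$$
Hence $c_k\le\varphi(G_k)/G_k\le f_k/(2\rho_k)<f_k$.

At $u=3$, we have $v_k/V\le e^3$ and $e^{\psi(t)}\le2^{1/3}e^{-3t}$, so $Q\le e^{5/8}2^{1/3}/3<1$. By convexity, it only remains to show that $Q\le1$ at $p=\frac{3k+1}{3n+2}$, where $u<3$.

At this point,
$$\psi'(t)=\Big[\log\frac{k+\frac13}{k+t}-\frac1{3(k+t)}\Big]+\Big[\log\frac{m-t}{m+\frac13}+\frac1{3(m-t)}\Big].$$
The first bracket is at most $-t/(k+t)\le-t/(k(1+t))$. Its integral over $[0,t]$ is thus at most $-(1-\log2)t^2/k\le-0.3t^2/k$.

The second bracket is at most $1/(18m^2)\le1/(36m)$ at $t=0$, and its derivative on $[0,1]$ is at most $-5/(6m)$. Its integral is thus at most $(t/36-5t^2/12)/m\le(0.002-0.3t^2)/m$.

Therefore $\psi(t)\le(0.002-0.3t^2)/v_k$. By (2) and $1/v_k\le\frac32$,
$$\log\int_0^1e^{\psi(t)}\,dt\le\frac{0.002}{v_k}-\frac12\log\Big(1+\frac{0.2}{v_k}\Big)\le\frac{0.002-\frac13\log1.3}{v_k}\le-\frac{0.085}{v_k}.$$

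For the other factors of $Q$, we use
$$\frac{v_k}V=\frac{(1+\frac2{3n})^2}{(1+\frac1{3k})(1+\frac1{3m})},\qquad\log\Big(1+\frac1{3i}\Big)\ge\frac2{7i}\quad(i\ge1).$$
With (6) and $n\ge4v_k$, this gives
$$\log\frac1{\rho_k}+\frac16\log\frac{v_k}V\le\frac1{v_k}\Big(\frac1{12}-\frac1{21}\Big)+\frac1n\Big(\frac29-\frac1{13}\Big)\le\frac{0.073}{v_k}.$$
Hence $Q<1$.

### C.2. The Case $m=1$

After exchanging the letters, we must show that $c_0\le f_1$ for $n\ge2$ and $p\ge\frac4{3n+2}$. Here $\lambda\ge1$, so the claim is equivalent to
$$\Psi(|G_1|)\le a_1\Big(1+\frac q{np}\Psi(|G_0|)\Big).\tag{19}$$
Note that $a_1=(1-1/n)^{n-1}\ge e^{-1}(1+\frac1{2n})$.

If $n=2$, then $a_1=\frac12$ and (19) is clear. If $n\ge3$ and $p\ge\frac12$, then $R_1^2\le n/4$ gives $|G_1|\ge(n-2)/\sqrt n>0.5$, and (19) follows from (3).

For $p\le\frac12$, the ratio $c_0/f_1$ is a constant multiple of $J(-s,d)$, which decreases in $p$ by Lemma 1(c). We may therefore take $n\ge3$ and $p=\frac4{3n+2}$. Then $R_1^2\le(2\lambda+1)/3\le\frac{11}9$, so that
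$$|G_1|\ge0.3\Big(1-\frac8{3n+2}\Big).$$
Moreover,
$$G_0^2=2n\log\frac{3n+2}{3n-2}\le6\log\frac{11}7<1.65^2.$$
By (3) and the convexity of $\Psi$, the left side of (19) is at most $0.4+0.8/(3n+2)$. The right side is at least
$$e^{-1}\Big(1+\frac1{2n}\Big)\Big(1+0.19\Big(\frac34-\frac1{2n}\Big)\Big)\ge0.42+\frac{0.169}n.$$
The required comparison is $0.06n^2-0.253n+0.338\ge0$, and this quadratic has negative discriminant. ∎

## Appendix D. Proof of Lemma 4

### D.1. Upper Bound on the Atoms

Put $\omega=4pq=1-\delta^2$. Fourier inversion gives
$$f_k\le\frac1\pi\int_{-\pi/2}^{\pi/2}(1-\omega\sin^2y)^{n/2}\,dy.$$
The claim follows by comparison with a Gaussian integral, once we show that
$$\frac\omega{-\log(1-\omega\sin^2y)}\le\frac{(1+\delta^2)^2}{y^2}\qquad(0<y<\pi/2).\tag{20}$$

For $0<z<1$, the binomial series yields
$$\frac z{-\log(1-z)}=\int_0^1(1-z)^t\,dt\le1-\frac z2-\frac{z^2}{12}-\frac{z^3}{24}.$$
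Let $x=\sin^2y$. Since $\omega^i\ge1-i\delta^2$, the left side of (20) is at most
$$\frac1x-\Big(\frac12+\frac x{12}+\frac{x^2}{24}\Big)+\frac{19}{24}\delta^2.$$
The function $\sin^{-2}y-y^{-2}$ is increasing, as its Taylor coefficients are nonnegative. It is below $0.5$ at $y=1.3$ and below $0.6$ at $y=\pi/2$. The expression in parentheses is always at least $0.5$, and it exceeds $0.6$ for $y\ge1.3$. The last display is therefore at most $y^{-2}+\frac{19}{24}\delta^2\le(1+2\delta^2)/y^2$, which proves (20).

### D.2. Upper Bound on the Gaps

If $n=1$, then $q|G_0|+pG_1\le(qG_0^2+pG_1^2)^{1/2}\le\sqrt{2\log2}<1.18$. By the convexity of $\Psi$,
$$c_0=1-q\Psi(|G_0|)-p\Psi(G_1)<0.77<\sqrt{2/\pi}\le(2\pi V)^{-1/2}.$$
Now let $n\ge2$. By symmetry we may assume that $\delta\ge0$. The hypothesis on $p$ then implies $k\le\lambda\le k+1+\delta/3$.

**Case $k\le\lambda\le k+1$.** Here $c_k=\Phi_0(|G_k|)+\Phi_0(G_{k+1})$. By (2),
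$$\sqrt{2\pi}\,\Phi_0(|G(x)|)\le\frac{|x-\lambda|}{\sqrt{R(x)^2+(x-\lambda)^2/3}}.$$
The two numerators add up to one. It therefore suffices to show, for $x\in\{k,k+1\}$, that
$$R(x)^2+\frac{(x-\lambda)^2}3\ge\frac V{(1+\delta^2)^2}.\tag{21}$$
By Lemma 1(a), we may assume that $v(x)<V$ and $(1+\delta^2)^2<2$.

For $n\ge3$, put $c=|x-\lambda|$. The same lemma gives
$$V-R(x)^2-\frac{c^2}3\le\frac{\delta c}2+\frac{c^2}{2n}-\frac{c^2}3\le\frac{\delta c}2-\frac{c^2}6\le\frac{3\delta^2}8.$$
On the other hand,
$$V-\frac V{(1+\delta^2)^2}=\frac{n\delta^2}4\cdot\frac{(1-\delta^2)(2+\delta^2)}{(1+\delta^2)^2}\ge\frac{3\delta^2}8.$$
This proves (21).

For $n=2$, we have $v(1)\ge V$, and $x=2$ occurs only for $p=\frac12$, where it is symmetric to $x=0$. For $x=0$, (21) reads
$$\frac p{-2\log q}+\frac{2p}3\ge\frac q{(1+\delta^2)^2}.$$
Our assumptions give $\frac12\le q\le0.83$. The left side is at least $\frac12\sqrt q+\frac23(1-q)$, which is concave and exceeds $0.56$ at both ends of this range. The right side is at most $(1+\delta)/(2+4\delta^2)<0.56$.

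**Case $j<\lambda\le j+\delta/3$, where $j=k+1$.** The interval $(G_k,G_{k+1})$ lies on one side of zero, so $c_k\le\Phi_0(d)$. By Lemma 1(c), $d$ is at most its value at $p'=j/n$, where it equals $1/R_k$. Applying (2) and Lemma 1(a) at $p'$ gives
$$\frac1{2\pi c_k^2}\ge\frac{v(j)+v(j-1)}2+\frac13\ge(1-p')(j+\xi),\qquad\xi\triangleq\frac{3p'-1}{6(1-p')}.$$
Since $V\le(1-p')(j+\delta/3)$, it suffices to show that $(j+\xi)(1+2\delta^2)\ge j+\delta/3$.

From $p'=jp/\lambda\ge p/(1+\delta/3)$, we obtain $\xi\ge(3-11\delta)/(18+30\delta)$. With this bound, the worst case is $j=1$. There the inequality becomes
$$3-17\delta+32\delta^2+38\delta^3\ge0,$$
which holds because $17^2<4\cdot3\cdot32$. ∎

## Appendix E. Proof of Lemma 5

The case $m=0$ follows from the argument below with $Y=0$, for which (23) is immediate. Let $m\ge1$, and use the notation of Section 2.3 with $n=m$.

Chernoff's bound states that $\Pr\{\pm G(X)\ge y\}\le e^{-y^2/2}$ for $y\ge0$. In particular, the variables $Y$ are uniformly integrable. The last claim of the lemma then follows from the Poisson limit theorem.

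Chernoff's bound also gives $e(m,p)\le C$. For $V\ge1$, we apply to both counts the expansion
$$2[(1+z)\log(1+z)-z]=z^2-z^3/3+O(z^4),$$
which is uniform over $z\ge-1$. The quadratic terms have total mean one. Both expected counts are at least $V$, while $|\mathbb E(X-\lambda)^3|\le V$ and $\mathbb E(X-\lambda)^4\le3V^2+V$. Thus $e(m,p)\le C/V$.

Next, we show that
$$\big|\Pr\{G(X)\le y\}-\Phi(y)\big|\le\frac{Ce^{-y^2/4}}{\sqrt{1+V}}.\tag{22}$$
Chernoff's bound suffices if $V<4$ or $|y|>\sqrt V/5$. Otherwise, note that $V/2\le v\le3V/2$ on $[\lambda-V/2,\lambda+V/2]$. By Lemma 1(a), $y=G(x)$ for some $x$ with $|x-\lambda|\le V/4$. Let $k=\lfloor x\rfloor$. By Lemma 1(b), $G_{k+1}-G_k\le2^{1/3}/\sqrt V<1$. The Zubkov–Serov inequality [11] states that
$$\Phi(G_k)\le\Pr\{X\le k\}\le\Phi(G_{k+1})\qquad(1\le k\le m-2).$$
Hence the left side of (22) is at most $c_k\le Ce^{-y^2/4}/\sqrt V$.

Put $\Delta(t)=\Pr\{Y<t\}-F(1,t)$. By (22),
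$$|\Delta(t)|\le\frac{Ce^{-t/4}}{\sqrt{1+V}},\qquad\int_0^\infty\Delta(t)\,dt=1-\mathbb EY.\tag{23}$$
For $\nu\le4$, the claim follows from $\varepsilon_\nu\le\sup|\Delta|$.

For $\nu\ge5$, let $g_\nu$ be the density of $\chi^2_\nu$. Stirling's formula and Fourier inversion give, respectively,
$$\sup g_\nu\le\frac1{\sqrt{4\pi(\nu+1)}}+\frac C\nu,\qquad\sup|g_\nu'|\le\frac1{2\pi}\int_{\mathbb R}\frac{|t|\,dt}{(1+4t^2)^{\nu/4}}\le\frac C\nu.$$
Therefore
$$\varepsilon_\nu=\sup_a\Big|\int_0^\infty g_\nu(a-t)\Delta(t)\,dt\Big|\le e(m,p)\sup g_\nu+\frac C\nu\int_0^\infty t\,|\Delta(t)|\,dt,$$
and (23), with the bound on $e(m,p)$, completes the proof. ∎
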